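\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumitem, titlesec, thm-restate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\titlelabel{\thetitle.\quad}
\allowdisplaybreaks

\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Seal}{\mathrm{Seal}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\val}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

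\title{Iterated Expectations for Heuristic Estimators:\\ A Cryptographic Barrier for Sets of Arguments\\ and an Algorithm for Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cnx22} propose building a \emph{heuristic estimator}: an efficient algorithm $\GG$ that turns a set of arguments $\Pi$ into an estimate $\GG(Y \mid \Pi)$ of a mathematical quantity $Y$, and that is linear and respects proofs. \citet{chlnx24} consider a further requirement, \emph{self-accuracy}: over a distribution of quantities, the error of $\GG$ should be orthogonal to every estimate that $\GG$ makes from a subset of its arguments. This is a weak form of the law of iterated expectations. We ask whether these requirements are compatible. We work with bounded quantities that can be efficiently sampled together with their values, and we let $\GG$ learn from such samples.

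We show that every such problem has an efficient, linear, proof-respecting estimator that is approximately self-accurate and multiaccurate (for infinitely many input sizes) \emph{if and only if one-way functions do not exist.} The impossibility holds at a constant error. Given a provably injective one-way function, it holds without requiring multiaccuracy. If learning parity with noise is hard, then at inverse-polynomial error the two accuracy properties are incompatible even with giving nonnegative estimates of nonnegative quantities.

On the other hand, suppose that arguments arrive as a list, and that a list is compared only with its prefixes. Then a single polynomial-time estimator is linear, respects proofs, and satisfies both accuracy properties and a smoothed law of iterated expectations, to any inverse-polynomial error. If one-way functions exist, its dependence on the order of the arguments cannot be avoided.
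\end{abstract}

\section{Introduction} \label{sec:intro}
A mathematician who cannot compute a quantity can still estimate it, and will revise the estimate as new arguments come in. If she reasons well, she cannot foresee the direction of these revisions. For a Bayesian with unlimited computing power, this is the law of iterated expectations. Such a Bayesian has a second virtue that is easy to overlook: her final estimate depends on which arguments she has seen, and not on the order in which she saw them. Can an efficient algorithm have both virtues?

This question arises in the program of \citet{cnx22}, who seek an algorithm $\GG$, called a \emph{heuristic estimator}, that evaluates heuristic arguments in the way that a verifier evaluates proofs. Their formal requirements are that $\GG$ be linear, estimate constants correctly, respect proofs, and treat its arguments as a set. \citet{chlnx24} add the \emph{principle of unpredictable errors}, which says that $\GG$ should be unable to anticipate its own mistakes. Their objective formalization of this principle is \emph{self-accuracy}: over a distribution of quantities $Y$,
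\begin{equation} \label{eq:sa}
    \EE\big[(Y - \GG(Y \mid \Pi)) \cdot \GG(Y \mid \Pi')\big] = 0 \qquad \text{whenever } \Pi' \subseteq \Pi.
\end{equation}
They pair it with \emph{multiaccuracy}, which asks that the error also be orthogonal to the predictors of $Y$ that the arguments compute.

On the basis of two case studies, \citet{chlnx24} doubt that accuracy is attainable. For hafnians, the exact correlations needed for linear regression are $\mathsf{\#P}$-hard to compute. For permanents, linear regression can give a negative estimate of a quantity that is plainly nonnegative. Both findings concern one particular way of merging arguments. They leave open that some other estimator meets all of the requirements up to a small error.

In this work we rule out that possibility under standard cryptographic assumptions. We also show that the other requirements can all be met once the arguments are allowed to form a list.

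\subsection{A running example} \label{sec:example}
Consider a random quantity of the form
\[Y = B \cdot \frac{3 + \chi}{4},\]
where $B$ and $\chi$ are independent bits that are hard to compute from the description of $Y$. The bit $B$ equals $1$ with probability $1/8$, and $\chi$ is uniform.

Suppose that we have $2n$ lemmas about $Y$, arranged in $n$ pairs. Taken together, the lemmas reveal $B$. A \emph{selection} is a choice of one lemma from each pair. A given selection reveals $B$ on some instances, and on the others it says nothing useful. Finally, suppose that one secret selection reveals $B$ on exactly the instances where $\chi = 1$.

What does $\GG$ say when it is given the secret selection? If $B = \chi = 1$, the lemmas prove that $Y \ge 3/4$, so $\GG$ must say at least $3/4$. If $\chi = 0$, then $\GG$ has no evidence about $B$. Since $B$ is usually $0$, an accurate $\GG$ must say something small. So among the instances with $B = 1$, this estimate gives away $\chi$.

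Now give $\GG$ all of the lemmas. It learns $B$. But it cannot tell which of the $2^n$ selections is the secret one, and so it does not learn $\chi$. When $B = 1$, the best it can do is to say $7/8$. Its error is then $\pm 1/8$, and the sign is predicted by the estimate that $\GG$ itself made from fewer arguments. This violates equation~\ref{eq:sa}.

Had the lemmas arrived in order, with the secret selection first, there would be no difficulty. The estimator could look back at its estimate after $n$ lemmas and correct for it. A list has few prefixes, whereas a set has exponentially many subsets.

\subsection{Main results}
We consider estimation problems in which a quantity $Y \in [0, 1]$ can be efficiently sampled together with its value. The estimator may draw any polynomial number of such samples, and we ask for accuracy only up to an additive error. The parameter $n$ measures the size of the problem.

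\paragraph{Respect for proofs is incompatible with accuracy.} If one-way functions exist, then there is a problem on which every polynomial-time, linear, proof-respecting estimator violates self-accuracy or multiaccuracy by more than $1/1000$. If some one-way function is provably injective, then self-accuracy alone fails by this much (Theorem~\ref{thm:main}).

The first assumption is necessary (Theorem~\ref{thm:iff}). Indeed, without one-way functions, every problem of our kind can be solved with high probability using no arguments at all, for infinitely many $n$. So if accurate estimators of the desired kind always exist, they have no need for their arguments.

\paragraph{So is nonnegativity.} One might hope to escape by asking for less than linearity and respect for proofs. However, if learning parity with noise is hard, then there is a problem on which every polynomial-time estimator with nonnegative outputs violates self-accuracy or multiaccuracy by more than $n^{-12}$ (Theorem~\ref{thm:nonneg}). The tension that \citet{chlnx24} observed for permanents therefore has no general remedy.

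\paragraph{Ordering the arguments removes the barrier.} For lists of arguments, we give an estimator that is exactly linear and exactly respects proofs. Along prefixes, it is self-accurate and multiaccurate and obeys a smoothed law of iterated expectations, to any inverse-polynomial error (Theorem~\ref{thm:lists}). It runs in polynomial time and needs no assumptions. If one-way functions exist, then any efficient estimator with these properties must, on some problem, give estimates for two orderings of the same arguments that differ by a constant on average (Corollary~\ref{cor:order}).

Table~\ref{table:summary} collects these results.

\begin{table}[ht]
    \centering
    \small
    \renewcommand{\arraystretch}{1.25}
    \begin{tabular}{c|c|c}
        \textbf{Arguments} & \textbf{Constraint on estimates} & \textbf{Self-accurate and multiaccurate?}\\
        \hline
        Set & Linear, respects proofs & Not at error $1/1000$, given one-way functions\\
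        Set & Nonnegative & Not at error $n^{-12}$, if noisy parity is hard\\
        Set & None & Yes, given a bound on the number of arguments\\
        List & Linear, respects proofs & Yes, along prefixes
    \end{tabular}
    \caption{What a polynomial-time estimator with access to labeled samples can guarantee on all problems. The positive results hold at any inverse-polynomial error.}
    \label{table:summary}
\end{table}

\subsection{Outline of this work}
Section~\ref{sec:defs} sets up the model. Section~\ref{sec:proofs} turns the running example into a proof of our main lower bound, and Section~\ref{sec:nonneg} proves the lower bound for nonnegative estimators. Section~\ref{sec:positive} contains the positive results. Section~\ref{sec:revisiting} discusses what the results mean for the choice of desiderata, and Section~\ref{sec:future} poses open questions.

\subsection{Related work}
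The closest work is \citet{chlnx24}, from which we take the accuracy properties. \citet[Chapter 9]{neyman24} shows, for boolean circuits, that linearity and respect for proofs can be achieved with linear programming. Our positive results reuse that idea. The logical inductors of \citet{garrabrant16} satisfy a form of the law of iterated expectations. Their guarantee is asymptotic, is stated along one fixed sequence of deductions, and comes with no polynomial time bound.

Multiaccuracy is due to \citet{hkrr18} and \citet{kgz19}. Our estimator for lists is an application of the boosting method of \citet{hkrr18} and \citet{ttv09}, with a projection step that enforces the proofs. \citet{gkr19} merge two calibrated predictors into one that refines both. \citet{krr25} study learners on a directed acyclic graph whose errors are orthogonal to their own and their parents' predictions. In these two works the predictors to be respected are listed explicitly, while equation~\ref{eq:sa} refers to exponentially many of them.

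The nearest lower bound that we know of is by \citet{dwork21}, who show that it can be hard to satisfy tests that query a predictor on \emph{other instances.} Our tests query the estimator once, on the same instance, with fewer arguments.

Our cryptographic tools are standard. We use the fact that a decryption function is hard to learn \citep{kv94}, Yao's secret sharing scheme for monotone circuits \citep[see][]{vinod03}, and the idea of conditional disclosure of secrets \citep{gikm00}. Provable injectivity has been used to obtain lower bounds in proof complexity by \citet{kp98}. The new step is to show that the desiderata \emph{force} an estimator to compute a hard-to-learn function on subsets of its arguments, however it was designed.

\section{Accuracy for estimators that respect proofs} \label{sec:defs}
\subsection{Motivation and definitions}
An \emph{atom} is a formal description of a real number. An \emph{expression} is an affine combination of atoms with rational coefficients. We use the same symbol for an expression and its value. We fix a sound proof system that contains Peano arithmetic and whose proofs can be checked in polynomial time. A function of $n$ is \emph{negligible} if it is $O(n^{-c})$ for every $c$. Cryptographic security is always against probabilistic polynomial-time algorithms.

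No estimator can be accurate over a distribution about which it knows nothing. We therefore let the estimator see solved examples.

\begin{defin}
    An \emph{estimation problem} consists of two probabilistic polynomial-time algorithms. The first maps $1^n$ to a \emph{key} $\kappa$. The second, given $\kappa$, samples an \emph{instance} $z$ and a \emph{label} $y \in [0, 1]$. We call their distribution $\mathcal{D}_\kappa$. The instance specifies $1^n$ and a \emph{target} atom $Y$ with value in $[0, 1]$. There is a negligible function $\nu$ such that, for every key, $y = Y$ except with probability at most $\nu(n)$.
\end{defin}

The key indexes a family of distributions, and the estimator is not told which member it faces. As in \citet[Section 3]{chlnx24}, an argument is a program that is run on the instance.

\begin{defin}
    An \emph{argument} $\pi$ is a deterministic program with a time bound written in unary. On an instance $z$, it outputs a \emph{predictor} value $X_\pi \in [-1, 1]$ and a possibly empty list of proofs. Invalid proofs are discarded, and an invalid predictor value is replaced by $0$.

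    A \emph{heuristic estimator} is a polynomial-time algorithm that takes an instance $z$, an expression $X$, and a finite set of arguments $\Pi$ (in sorted order), and returns a rational number $\GG_z(X \mid \Pi)$. It has oracle access to \emph{training data} $\omega$, an infinite sequence of random bits and of independent labeled samples from $\mathcal{D}_\kappa$. All calls share the same $\omega$. We usually omit the subscript $z$.
\end{defin}

\begin{defin}
    An estimator $\GG$ is \emph{linear} if $\GG(aX + bX' + c \mid \Pi) = a\GG(X \mid \Pi) + b\GG(X' \mid \Pi) + c$ for all expressions $X, X'$ and rationals $a, b, c$. It \emph{respects proofs} if $\GG_z(X \mid \Pi) \ge 0$ whenever some $\pi \in \Pi$, run on $z$, outputs a proof that $X \ge 0$. It is \emph{nonnegative} if its estimate of the target is never negative.
\end{defin}

\begin{defin} \label{def:errors}
    The \emph{self-accuracy error} and \emph{multiaccuracy error} of $\GG$ on a problem are
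    \begin{align*}
        \SA_n(\GG) &:= \EE_\kappa \sup_{\Pi' \subseteq \Pi} \abs{\EE_{z, \omega}\big[(Y - \GG(Y \mid \Pi)) \cdot \GG(Y \mid \Pi')\big]},\\
        \MA_n(\GG) &:= \EE_\kappa \sup_{\pi \in \Pi} \abs{\EE_{z, \omega}\big[(Y - \GG(Y \mid \Pi)) \cdot X_\pi\big]}.
    \end{align*}
    Both suprema range over all finite sets $\Pi$, and the \emph{test instance} $z \sim \mathcal{D}_\kappa$ is independent of $\omega$.
\end{defin}

Why is self-accuracy a weak law of iterated expectations? Write $u = \GG(Y \mid \Pi')$ and $v = \GG(Y \mid \Pi)$. If these behaved like conditional expectations, we would have $\EE[Y \mid u] = u$ and $\EE[v \mid u] = u$. Subtracting, multiplying by $u$, and averaging gives equation~\ref{eq:sa}. Our lower bounds therefore apply to these stronger requirements too.

\subsection{Comparison with the original definitions}
Exact self-accuracy in the sense of \citet[Definition 3.6]{chlnx24}, over each $\mathcal{D}_\kappa$, implies $\SA_n(\GG) = 0$. Their approximate notion (Definition 4.12) scales the allowed error by $L^2$ norms. For estimates in $[0, 1]$, it is at least as demanding as ours. Giving $\GG$ training data only strengthens our lower bounds.

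There is one difference in the other direction. Our multiaccuracy asks $\GG$ to be accurate for a predictor as soon as it is given the program for that predictor. Their Definition 3.5 also permits extra advice tailored to the distribution. Part~\ref{item:injective} of Theorem~\ref{thm:main} does not use multiaccuracy, so this difference does not affect it.

In Sections~\ref{sec:proofs} and~\ref{sec:nonneg}, $\EE$ averages over $\kappa$, $\omega$ and $z$ together. Definition~\ref{def:errors} bounds such averages even when the arguments depend on the key, and even after multiplication by a sign that depends on the key.

\section{Respect for proofs makes errors predictable} \label{sec:proofs}
In this section we prove our main result. We call a function \emph{provably injective} if our proof system proves that it is injective.

\begin{theorem} \label{thm:main}
    \leavevmode
    \begin{enumerate}[label=(\alph*)]
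        \item \label{item:owf} If one-way functions exist, then there is an estimation problem on which every linear, proof-respecting heuristic estimator has $\max(\SA_n, \MA_n) > 1/1000$ for all large $n$.
        \item \label{item:injective} If a provably injective one-way function exists, then there is an estimation problem on which every linear, proof-respecting heuristic estimator has $\SA_n > 1/1000$ for all large $n$.
    \end{enumerate}
\end{theorem}

The proof realizes the example from Section~\ref{sec:example}. The difficulty is that $\GG$ is under no obligation to combine its arguments cleverly. It must honor each proven inequality, and linearity is our only means of linking one argument to another. So we need lemmas that \emph{force} a conclusion about $B$ by linear reasoning when $\chi = 1$, and that \emph{hide} $B$ from every efficient algorithm when $\chi = 0$.

\subsection{Hiding a bit behind a set of arguments}
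We use three tools. The first is a private-key encryption scheme $(\Enc, \Dec)$ with uniform $n$-bit keys, error-free decryption, and security against chosen-plaintext attacks. Such schemes exist if one-way functions do, as do pseudorandom generators \citep{hill99, ggm86}.

The second tool turns a secret bit into a mathematical quantity.

\begin{defin}
    A \emph{seal} is a polynomial-time map $\Seal(b; s)$ from a bit $b$ and random coins $s$ to a string. For a string $c$, let $\val{c}$ be the atom that equals $1$ if $c = \Seal(1; s)$ for some $s$, and $0$ otherwise. We require that seals of $0$ and of $1$ be computationally indistinguishable, and that $\val{\Seal(0; s)} = 0$ except with negligible probability.
\end{defin}

Given $s$, one can write down in polynomial time a proof that $\val{\Seal(1; s)} \ge 1$, by exhibiting $s$ and checking the computation. We call the seal \emph{two-sided} if, given $s$, one can also write down in polynomial time a proof that $\val{\Seal(0; s)} \le 0$.

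Any one-way function gives a seal. Let a seal of $1$ be the output of a pseudorandom generator from $n$ bits to $2n$ bits, and let a seal of $0$ be $2n$ uniform bits. A provably injective one-way function $f$ gives a two-sided seal, namely the standard commitment
\[\Seal(b; s, s') := \big(f(s),\ s',\ b + s \cdot s' \bmod 2\big), \qquad s, s' \in \{0, 1\}^n.\]
It hides $b$ by the theorem of \citet{gl89}. To prove that a seal of $0$ is not also a seal of $1$, exhibit $s$ and invoke injectivity.

The third tool is secret sharing. By a \emph{monotone circuit} we mean a circuit of two-input AND and OR gates. If its inputs are indexed by a set $J$, we evaluate it on $S \subseteq J$ by setting the inputs in $S$ to $1$ and the rest to $0$.

We will use the usual \emph{double-rail} transformation. Given a boolean circuit $C$ with inputs $x_i$, De Morgan's laws give a monotone circuit with inputs $x_i^0, x_i^1$ and two outputs $C^0, C^1$ for each output bit of $C$. If $x_i^\beta = \one[x_i = \beta]$ for all $i$ and $\beta$, then $C^\beta = \one[C(x) = \beta]$. (Constants in $C$ can first be removed by writing $0$ as $x_1 \wedge \neg x_1$.)

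The next lemma is Yao's secret sharing scheme, with the observation that one monotone circuit reconstructs the secret for all authorized sets. We prove it in the appendix.

\begin{restatable}{lemma}{sharing} \label{lem:sharing}
    Suppose that one-way functions exist. There is a probabilistic polynomial-time algorithm that takes $1^n$, a bit $B$, and a monotone circuit $A$ with inputs indexed by $J$, and outputs shares $K_j \in \{0, 1\}^n$ for $j \in J$ and a monotone circuit $M$ with inputs indexed by $J \times [n] \times \{0, 1\}$. For $S \subseteq J$, let $x(S)$ be the input to $M$ given by
    \[x(S)_{j, t, \beta} := \one[\,j \in S \text{ and the $t$-th bit of $K_j$ is } \beta\,].\]
    Then the following hold.
    \begin{enumerate}[label=(\roman*)]
        \item If $A(S) = 1$, then $M(x(S)) = B$.
        \item An efficient adversary who chooses $A$ and $S$ with $A(S) = 0$, and then sees $M$ and $(K_j)_{j \in S}$, has negligible advantage in distinguishing $B = 0$ from $B = 1$.
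    \end{enumerate}
\end{restatable}

\subsection{The estimation problem} \label{sec:construction}
Let $J := ([n] \times \{0, 1\}) \cup \{\star\}$. For $w \in \{0, 1\}^n$, let $S_w := \{(i, w_i) : i \in [n]\}$ be the corresponding selection.

Given an encryption $r$ of one bit, apply the double-rail transformation to the circuit $w \mapsto \Dec(w, r)$. Let $A_r$ be the OR of its output $C^1$ with an extra input $\star$. Then $A_r$ is a monotone circuit with inputs indexed by $J$, it can be built from $r$ alone, and
\begin{equation} \label{eq:access}
    A_r(S_w) = \Dec(w, r) \text{ for every } w, \qquad A_r(S) = 1 \text{ whenever } \star \in S.
\end{equation}

\paragraph{The distribution.} The key $\kappa$ consists of independent encryption keys $w$ and $(k_j)_{j \in J}$. An instance is sampled as follows.
\begin{enumerate}[label=(\arabic*)]
    \item Draw independent bits $B$ and $\chi$, with $\Pr[B = 1] = 1/8$ and $\Pr[\chi = 1] = 1/2$.
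    \item Let $r := \Enc(w, \chi)$, and let $c$ be a seal of $\chi$.
    \item Apply Lemma~\ref{lem:sharing} to $B$ and $A_r$, obtaining $(K_j)_{j \in J}$ and $M$.
    \item For each input $(j, t, \beta)$ of $M$, let $c_{j, t, \beta}$ be a seal of the bit $x(J)_{j, t, \beta}$.
    \item For each $j$, let $e_j$ be an encryption under $k_j$ of $K_j$ and of the coins of all the seals $c_{j, t, \beta}$.
\end{enumerate}
The instance consists of $r$, $M$, all of the seals, and all of the $e_j$.

For each wire $g$ of $M$, let $V_g$ be the atom for the value of $g$ when each input $(j, t, \beta)$ is set to $\val{c_{j, t, \beta}}$. Write $V$ for the atom of the output wire. The target is the atom
\[Y := V \cdot \frac{3 + \val{c}}{4},\]
and the label is $B(3 + \chi)/4$. Except with negligible probability, every seal has its intended value. In that case $V = M(x(J)) = B$, so the label is correct.

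\paragraph{The arguments.} The argument $\pi_0$ holds no key. It proves that $0 \le V_g \le 1$ for every wire, that $\frac{3}{4} V \le Y \le V$, and that
\begin{align}
    V_g &\ge V_a + V_b - 1, & V_g &\le V_a, & V_g &\le V_b && \text{for each gate } g = a \wedge b, \label{eq:and}\\
    V_g &\le V_a + V_b, & V_g &\ge V_a, & V_g &\ge V_b && \text{for each gate } g = a \vee b. \label{eq:or}
\end{align}
These are instances of general facts about circuits, so their proofs can be written in polynomial time without knowing the value of any seal.

For $j \in J$, the argument $\pi_j$ holds the key $k_j$. It decrypts $e_j$ and proves that $V_{(j, t, \beta)} \ge 1$ for each of its seals of $1$. If the seal is two-sided, it also proves that $V_{(j, t, \beta)} \le 0$ for each of its seals of $0$.

All predictor values are $0$, except that $X_{\pi_\star} = 1 - B$. The argument $\pi_\star$ can compute this because $M(x(\{\star\})) = B$. We will compare two nested sets of arguments:
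\[\Pi_w := \{\pi_0\} \cup \{\pi_j : j \in S_w\} \quad \subseteq \quad \Pi := \{\pi_0\} \cup \{\pi_j : j \in J\}.\]
Note that $\Pi$ does not depend on $w$.

\subsection{What the estimator must know, and what it cannot know}
Fix a linear, proof-respecting estimator $\GG$, and let
\[u := \GG(Y \mid \Pi_w), \qquad v := \GG(Y \mid \Pi).\]

\begin{claim} \label{claim:forced}
    We always have $u, v \in [0, 1]$ and $u \ge \frac{3}{4} B \chi$. If the seal is two-sided, then also $v \le B$.
\end{claim}

\begin{proof}
    By linearity and respect for proofs, the estimates given either set of arguments satisfy every inequality proven by that set. In particular $u, v \in [0, 1]$.

    We claim that $\GG(V_g \mid \Pi_w)$ is at least the value of wire $g$ on the input $x(S_w)$. For an input wire, this is proven by $\pi_0$ if the value is $0$ and by some $\pi_j \in \Pi_w$ if the value is $1$. For a gate, it follows by induction from $V_g \ge 0$ and the lower bounds in \eqref{eq:and} and \eqref{eq:or}. If $\chi = 1$, then $A_r(S_w) = 1$ by equation~\ref{eq:access}, and so $M(x(S_w)) = B$. Hence $u \ge \frac{3}{4} \GG(V \mid \Pi_w) \ge \frac{3}{4} B$.

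    If the seal is two-sided, the same induction with the upper bounds shows that $\GG(V_g \mid \Pi)$ is at most the value of $g$ on $x(J)$. Hence $v \le \GG(V \mid \Pi) \le B$.
\end{proof}

\begin{claim} \label{claim:hidden}
    Both $\EE[(2\chi - 1) B v]$ and $\EE[(B - \frac{1}{8})(1 - \chi) u]$ are negligible.
\end{claim}

\begin{proof}
    In each case we modify the test instance by computationally indistinguishable steps. We clip $u$ and $v$ to $[0, 1]$, which has no effect in the original experiment. Both statistics are then bounded and efficiently computable, so each step changes their expectations negligibly.

    For the first statistic, observe that the sampler uses $w$ only to encrypt $\chi$. A reduction that chooses the keys $k_j$ and has an encryption oracle for $w$ can therefore generate $\Pi$ and answer queries to $\omega$. It can also complete the test instance from $r$ and $c$ without using $\chi$. So in the test instance we may replace $r$ by an encryption of $0$, and then $c$ by a seal of $0$. Now $(B, v)$ is independent of $\chi$, and the expectation is zero.

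    For the second statistic, condition on $\chi = 0$ in the test instance, so that $A_r(S_w) = 0$. This time the reduction chooses $w$ itself. For $j \notin S_w$, the key $k_j$ does not appear in $\Pi_w$ and is used only for encryption. So in the test instance we may replace each such $e_j$ by an encryption of zeros. The coins of the seals $c_{j, t, \beta}$ with $j \notin S_w$ now appear nowhere else, and we may replace these by seals of $0$. The test instance now depends on $B$ only through $M$ and $(K_j)_{j \in S_w}$. By Lemma~\ref{lem:sharing}(ii), we may generate these by sharing $0$ in place of $B$. Now $u$ is independent of $B$, and the expectation is zero.
\end{proof}

\subsection{Predicting the error}
In Section~\ref{sec:example} we assumed that $\GG$ gives sensible estimates. It might instead distort them on purpose, in order to cancel the correlation between $Y - v$ and $u$. The next lemma shows that it has too little room to do so.

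\begin{lemma} \label{lem:moments}
    Let $\delta := 1/1000$. For all large $n$, if
    \[\EE[(1 - B)v] \le \delta, \qquad \EE[(Y - v)v] \ge -\delta, \qquad \EE[(Y - u)u] \ge -\delta,\]
    then $\EE[(Y - v)u] > \delta$.
\end{lemma}

\begin{proof}
    We may replace $Y$ by its label $B(3 + \chi)/4$ at a cost of $o(1)$ in each expectation. Let $\bar{v} := \EE[v \mid B = 1]$ and $\bar{u} := \EE[u \mid \chi = 0]$. Claim~\ref{claim:hidden} says that
    \begin{equation} \label{eq:independent}
        \EE[B \chi v] = \frac{\bar{v}}{16} + o(1), \qquad \EE[B (1 - \chi) u] = \frac{\bar{u}}{16} + o(1).
    \end{equation}

    First we bound $\bar{v}$. When $B = 0$ we have $(Y - v)v \le 0$. By equation~\ref{eq:independent} and Jensen's inequality,
    \[-\delta \le \EE\Big[B \Big(\frac{3 + \chi}{4}\, v - v^2\Big)\Big] + o(1) \le \frac{1}{8} \Big(\frac{7}{8} \bar{v} - \bar{v}^2\Big) + o(1).\]
    Thus $\bar{v}(\bar{v} - \frac{7}{8}) \le 0.008 + o(1)$, which gives $\bar{v} \le 0.885$ for large $n$.

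    Next we bound $\bar{u}$. When $B = \chi = 1$, Claim~\ref{claim:forced} gives $u \ge \frac{3}{4}$, so $(Y - u)u = (1 - u)u \le \frac{3}{16}$. When $B = 0$ and $\chi = 1$, we have $(Y - u)u \le 0$. For $\chi = 0$ we again use equation~\ref{eq:independent} and Jensen's inequality. Altogether,
    \[-\delta \le \frac{1}{16} \cdot \frac{3}{16} + \frac{1}{2} \Big(\frac{3}{32} \bar{u} - \bar{u}^2\Big) + o(1).\]
    Thus $\bar{u}(\bar{u} - \frac{3}{32}) \le \frac{3}{128} + 0.002 + o(1) < 0.026$, which gives $\bar{u} \le 0.215$.

    Finally, we split $(Y - v)u$ into three cases and apply Claim~\ref{claim:forced} to each:
    \begin{align*}
        \EE[(Y - v)u] &= \EE[B\chi(1 - v)u] + \EE[B(1 - \chi)(\tfrac{3}{4} - v)u] - \EE[(1 - B)vu] + o(1)\\
        &\ge \tfrac{3}{4} \EE[B\chi(1 - v)] - \tfrac{1}{4} \EE[B(1 - \chi)u] - \delta - o(1)\\
        &= \frac{3(1 - \bar{v}) - \bar{u}}{64} - \delta - o(1).
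    \end{align*}
    The numerator is at least $0.345 - 0.215 = 0.13$. Since $0.13/64 > 0.00203 > 2\delta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Suppose that $n$ is large and $\SA_n(\GG) \le \delta$. Then the second and third hypotheses of Lemma~\ref{lem:moments} hold, and its conclusion fails. Hence $\EE[(1 - B)v] > \delta$. With a two-sided seal this contradicts $v \le B$, which proves part~\ref{item:injective}.

    For part~\ref{item:owf}, suppose also that $\MA_n(\GG) \le \delta$. Applying this to $X_{\pi_\star} = 1 - B$ gives $\EE[(1 - B)v] \le \delta + \EE[(1 - B)Y] = \delta + o(1)$. The proof of Lemma~\ref{lem:moments} uses its first hypothesis only in the last display, which absorbs the extra $o(1)$. So $\EE[(Y - v)u] > \delta$, a contradiction.
\end{proof}

\begin{remark}
    Suppose that public-key encryption with error-free decryption exists. We may then take $w$ and the $k_j$ to be secret keys of such a scheme, with one pair of arguments for each bit of $w$. The sampler needs only the public keys, and the reductions in Claim~\ref{claim:hidden} have them. So under this assumption, Theorem~\ref{thm:main} holds even if $\GG$ is given the complete code of a sampler for $\mathcal{D}_\kappa$.
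\end{remark}

\section{Nonnegativity makes errors predictable} \label{sec:nonneg}
In Section~\ref{sec:proofs}, linearity and respect for proofs made $\GG$ evaluate a circuit. We now drop both requirements. Arguments will supply nothing but predictor values, and we ask only that the estimate of a nonnegative target be nonnegative. This is the combination of properties that \citet[Section 5.2]{chlnx24} tried to obtain for permanents.

We use the \emph{learning parity with noise} (LPN) assumption \citep{bfkl93}. It states that there is a constant $\theta \in (0, \frac{1}{2})$ such that, for a uniform secret $w \in \{0, 1\}^n$, polynomially many samples $(x,\ w \cdot x + e \bmod 2)$ are computationally indistinguishable from uniform. Here each $x \in \{0, 1\}^n$ is uniform, and each $e$ is independently $1$ with probability $\theta$. This assumption implies that one-way functions exist, so seals and encryption remain available.

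\begin{theorem} \label{thm:nonneg}
    Under the LPN assumption, there is an estimation problem on which every nonnegative heuristic estimator has $\max(\SA_n, \MA_n) > n^{-12}$ for all large $n$.
\end{theorem}

The idea is that nonnegativity lets a predictor act as a proof. Suppose that some linear combination of predictors is nonnegative, and is positive only where $Y$ is nearly zero. A multiaccurate estimate must then be nearly zero on average over that region. If the estimate is also nonnegative, no cancellation is possible, so it is nearly zero on most of the region.

\subsection{The estimation problem}
Let $\eta := n^{-4}$, and let $N$ be the least power of two that is at least $n^8$. Number the pairs $(i, i') \in \{0, \dots, n\}^2$ as $p = 1, \dots, q$, where $q = (n + 1)^2$. The key consists of an LPN secret $w$ and one encryption key for each predictor below. An instance is sampled as follows.
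\begin{enumerate}[label=(\arabic*)]
    \item Draw an LPN sample $(x, \chi)$ and a uniform bit $B$. Set $x_0 := 1$.
    \item Draw independent uniform masks $\rho_1, \dots, \rho_{q - 1} \in \{0, \dots, N - 1\}$. Set $\rho_0 := \rho_q := 0$.
    \item For each pair $p = (i, i')$ and each integer $a$ with $\abs{a} \le n^2$, let
    \[T_{p, a} := a B x_i x_{i'} + \rho_p - \rho_{p - 1}.\]
    \item The predictors are the constant $1$, the number $\bar{Y} := 1 - B + \eta B/2$, and the numbers $T_{p, a}/(2N)$. Encrypt each one, in a fixed-length encoding, under its own key.
\end{enumerate}
The instance consists of $x$, these ciphertexts, a seal $c_B$ of $B$, and a seal $c_\chi$ of $\chi$. The target is $Y := 1 - \val{c_B} + \eta \val{c_B} \val{c_\chi}$, and the label is $1 - B + \eta B \chi$. For each predictor there is an argument that holds its key, decrypts it, and outputs it. Let $\Pi$ be the set of all of these arguments.

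We now pick out a subset. Let $t := \lfloor \frac{1}{2} \sum_{i = 1}^n w_i \rfloor$, set $w_0 := -t$, and define
\[\phi := \Big(\sum_{i = 0}^n w_i x_i\Big)^2 \in \{0, 1, \dots, n^2\}.\]
Let $F$ be the event that $\phi = 0$. Since $t$ is a most likely value of $\sum_{i = 1}^n w_i x_i$, we have $\Pr[F] \ge 1/(n + 1)$. For $p = (i, i')$ let $a_p := w_i w_{i'}$. The masks telescope, so
\begin{equation} \label{eq:telescope}
    \sum_{p = 1}^q T_{p, a_p} = B \phi.
\end{equation}
Let $\Pi_w \subseteq \Pi$ consist of the arguments for the constant $1$ and for the predictors $T_{p, a_p}/(2N)$. These arguments reveal $B$ outside of $F$. On $F$ they nearly hide $B$, and on $F$ the bit $\chi$ is biased.

To state this precisely, fix a nonnegative estimator $\GG$ and again write $u := \GG(Y \mid \Pi_w)$ and $v := \GG(Y \mid \Pi)$. Let
\[\xi := \chi - \tfrac{1}{2}, \qquad \gamma := \tfrac{1}{2} - \theta, \qquad \sigma := (-1)^{t + 1}.\]
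On $F$ the noiseless parity equals $t \bmod 2$, so there $\EE[\sigma \xi \mid \kappa, x] = \gamma$. We write $[u]_\Lambda$ for $u$ clipped to $[-\Lambda, \Lambda]$. The following analogue of Claim~\ref{claim:hidden} is proven in the appendix.

\begin{restatable}{claim}{lpnhidden} \label{claim:lpn}
    For every polynomial $\Lambda = \Lambda(n) \ge 1$, the quantity $\EE[B \xi [v]_\Lambda]$ is negligible, and
    \[\EE\big[(\sigma B \xi - \gamma/2) \one_F [u]_\Lambda\big] = O(\Lambda n^{-4}).\]
\end{restatable}

\subsection{Predicting the error}
\begin{proof}[Proof of Theorem~\ref{thm:nonneg}]
    Suppose that both errors are at most $\varepsilon := n^{-12}$ for infinitely many $n$, and consider only these $n$. Write $\norm{\cdot}$ for the $L^2$ norm. Self-accuracy gives $\norm{u}^2 \le \EE[Yu] + \varepsilon \le \norm{u} + \varepsilon$, so $\norm{u} \le 2$. Likewise $\norm{v} \le 2$.

    These bounds have two consequences. First, replacing $Y$ by its label changes each expectation below negligibly. We make this replacement, so that $Y - \bar{Y} = \eta B \xi$. Second, clipping costs little: $\EE\abs{u - [u]_\Lambda} \le \norm{u}^2/\Lambda \le 4/\Lambda$, and similarly for $v$. Applying Claim~\ref{claim:lpn} with $\Lambda = n^{12}$ and $\Lambda = n^2$ respectively, we get
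    \begin{equation} \label{eq:lpn_hidden}
        \EE[B \xi v] = O(\varepsilon), \qquad \EE[\sigma B \xi u \one_F] = \frac{\gamma}{2} \EE[u \one_F] + O(n^{-2}).
    \end{equation}

    \emph{Step 1: $v$ is close to $\bar{Y}$.} We have
    \[\norm{\bar{Y} - v}^2 = \EE[(Y - v)(\bar{Y} - v)] - \eta \EE[B \xi \bar{Y}] + \eta \EE[B \xi v].\]
    The first term is $O(\varepsilon)$ by multiaccuracy and self-accuracy. The second is negligible, because $\chi$ is independent of $B$ and is uniform unless $w = 0$. The third is $O(\varepsilon)$ by equation~\ref{eq:lpn_hidden}. So $\norm{\bar{Y} - v} = O(n^{-6})$. Self-accuracy for $\Pi_w \subseteq \Pi$ now gives
    \[\eta \EE[\sigma B \xi u] = \EE[\sigma (Y - v) u] + \EE[\sigma (v - \bar{Y}) u] = O(n^{-6}),\]
    and therefore
    \begin{equation} \label{eq:step1}
        \EE[\sigma B \xi u] = O(n^{-2}).
    \end{equation}

    \emph{Step 2: $u$ is small where the arguments reveal that $B = 1$.} By equation~\ref{eq:telescope} and multiaccuracy, $\EE[(Y - u) B \phi] = O(qN\varepsilon) = O(n^{-2})$. Also $0 \le Y B \phi \le \eta n^2 = n^{-2}$. Since $u \ge 0$, and $\phi \ge 1$ outside of $F$,
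    \begin{equation} \label{eq:step2}
        0 \le \EE[u B \one_{F^c}] \le \EE[u B \phi] = O(n^{-2}).
    \end{equation}

    \emph{Step 3: $u$ is small on $F$.} By equation~\ref{eq:step2} and $u \ge 0$, the event $F^c$ contributes $O(n^{-2})$ to the left side of equation~\ref{eq:step1}. So $F$ contributes $O(n^{-2})$ as well. By equation~\ref{eq:lpn_hidden}, $\EE[u \one_F] = O(n^{-2})$.

    \emph{Step 4: $u$ is too concentrated to be self-accurate.} Let $H$ be the event that $B = 0$ and $F$ fails, so that $\Pr[H] = (1 - \Pr[F])/2$. Accuracy for the constant predictor gives $\EE[u] = \frac{1}{2} + O(n^{-4})$. By Steps 2 and 3, $\EE[u \one_H] = \frac{1}{2} - O(n^{-2})$. Self-accuracy and $u \ge 0$ give $\EE[u^2] \le \EE[u] + O(\varepsilon)$. By the Cauchy--Schwarz inequality,
    \[\frac{1}{4} - O(n^{-2}) \le \EE[u \one_H]^2 \le \Pr[H] \cdot \EE[u^2] \le \frac{1 - \Pr[F]}{4} + O(n^{-4}).\]
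    Thus $\Pr[F] = O(n^{-2})$, which contradicts $\Pr[F] \ge 1/(n + 1)$.
\end{proof}

\section{Three ways around the barrier} \label{sec:positive}
Our lower bounds have three ingredients: unordered arguments, constraints on the estimates, and cryptography. In this section we show that none of them can be dropped.

\subsection{Ordering the arguments}
A \emph{list estimator} is defined like a heuristic estimator, except that it receives a list $L = (\pi_1, \dots, \pi_m)$. Its errors are as in Definition~\ref{def:errors}, with prefixes in place of subsets. The empty list and $L$ itself count as prefixes of $L$.

For this result we let each instance specify $d$ distinct target atoms $Y_1, \dots, Y_d \in [0, 1]$, each with a label, where $d$ is polynomial in $n$.

\begin{theorem} \label{thm:lists}
    For every $\varepsilon = n^{-O(1)}$, there is a polynomial-time list estimator that is linear, respects proofs, estimates each target by a number in $[0, 1]$, and has the following property. For every problem, all large $n$, every key, and every list $L$, with probability at least $1 - \varepsilon$ over $\omega$,
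    \[\abs{\EE_z\big[(Y_a - \GG(Y_a \mid L)) \cdot h\big]} \le \varepsilon\]
    for all $a \in [d]$ and all $h$ of the following two kinds:
    \begin{enumerate}[label=(\arabic*)]
        \item $h = X_\pi$, where $\pi$ is in $L$;
        \item $h = \psi(\GG(Y_b \mid L'))$, where $b \in [d]$, $L'$ is a prefix of $L$, and $\psi: [0, 1] \to [-1, 1]$ is $1$-Lipschitz.
    \end{enumerate}
\end{theorem}

Both accuracy errors are therefore at most $2\varepsilon$. Taking $b \neq a$ gives an objective version of the error orthogonality property of \citet{chlnx24}. Applying the theorem to both $L$ and $L'$ and subtracting, we find that with probability at least $1 - 2\varepsilon$,
\[\abs{\EE_z\big[(\GG(Y_a \mid L) - \GG(Y_a \mid L')) \cdot \psi(\GG(Y_a \mid L'))\big]} \le 2\varepsilon \quad \text{for all such } \psi.\]
This is the smoothed law of iterated expectations promised in the introduction: no Lipschitz function of the current estimate predicts the revision.

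\begin{proof}
    For $0 \le j \le m$, consider the linear program whose variables are the targets and the atoms in the inequalities that $\pi_1, \dots, \pi_j$ prove on $z$. Its constraints are those inequalities, together with $0 \le Y_a \le 1$. Let $C_j(z) \subseteq [0, 1]^d$ be the set of feasible values of the target variables. This set is closed and convex. By soundness, it contains the true vector $\mathbf{Y} := (Y_1, \dots, Y_d)$.

    Let $P_j(g)$ be the point of $C_j(z)$ nearest to $g$. Then $\norm{\mathbf{Y} - P_j(g)}_2 \le \norm{\mathbf{Y} - g}_2$. Convex quadratic programs with rational data can be solved exactly in polynomial time \citep{ktk80}. So we can compute $P_j(g)$, along with a feasible point of the linear program that extends it.

    Let $k := \lceil 2/\varepsilon \rceil$ and $\tau := 1/k^2$, and split $[0, 1]$ into $k$ equal bins. We build functions $g^0, \dots, g^m$ from instances to $[0, 1]^d$, one per stage. Stage $j$ starts from $g := P_j(0)$. Its \emph{tests} are the predictors $X_{\pi_1}, \dots, X_{\pi_j}$, and the indicators that a given coordinate of $g^0, \dots, g^{j - 1}$ or of the current $g$ lies in a given bin. The stage repeats the following round at most $R := 8dk^4 + 1$ times, and then sets $g^j := g$.
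    \begin{enumerate}[label=(\alph*)]
        \item On a fresh batch of samples, estimate $\EE_z[(Y_a - g_a)h]$ for every $a$ and every test $h$.
        \item If every estimate has absolute value at most $3\tau/4$, end the stage.
        \item Otherwise, take the first pair $(a, h)$ that fails, and let $s$ be the sign of its estimate. Add $s \tau h/2$ to $g_a$, round every coordinate to the nearest multiple of $\tau^2/(40d)$, and apply $P_j$. The result is the new $g$.
    \end{enumerate}
    The last projection in stage $m$ gives a feasible point of the linear program. We let $\GG(\cdot \mid L)$ agree with this point on its variables, set it to $0$ on all other atoms, and extend it affinely. Then $\GG$ is linear and respects proofs, and $\GG(Y_a \mid L) = g^m_a$.

    \emph{Sampling.} Incorrect labels bias each estimate by at most $\nu(n)$, which is below $\tau/8$ for large $n$. By Hoeffding's inequality, a batch of size polynomial in $j$, $d$ and $k$ makes all estimates in a round correct to within $\tau/4$, except with probability $\varepsilon/R$. We give each round of each stage its own segment of $\omega$, in a position that does not depend on the arguments. Thus $g^j$ is exactly the vector of estimates that $\GG$ returns on the prefix of length $j$.

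    \emph{Running time.} Each $g^j$ is stored as its sequence of updates. Evaluating all of $g^0, \dots, g^m$ on one instance takes at most $(m + 1)(R + 1)$ projections. Each projection is applied to a grid point, so bit lengths do not accumulate. The total time is polynomial.

    \emph{Accuracy.} With probability at least $1 - \varepsilon$, all estimates in stage $m$ are correct to within $\tau/4$. Assume this. In step (c) we then have $s \EE_z[(Y_a - g_a)h] \ge \tau/2$. So the addition lowers $\EE_z \norm{\mathbf{Y} - g}_2^2$ by at least $\tau^2/2 - \tau^2/4 = \tau^2/4$. Rounding raises it by at most $5d \cdot \tau^2/(40d) = \tau^2/8$, and projection does not raise it. This quantity starts at no more than $d$, so there are at most $8d/\tau^2 < R$ updates. Hence the stage ends in step (b), and $\abs{\EE_z[(Y_a - g^m_a)h]} \le \tau$ for every test $h$.

    This covers functions of the first kind. A $1$-Lipschitz $\psi$ is within $1/k$ of a combination of the $k$ bin indicators with coefficients in $[-1, 1]$. So for functions of the second kind, the error is at most $k\tau + 1/k = 2/k \le \varepsilon$.
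\end{proof}

The estimates above depend on the order of the list. One might hope that the dependence could be made slight, but it cannot.

\begin{cor} \label{cor:order}
    Suppose that one-way functions exist, and consider the problem of Section~\ref{sec:construction}. Let $\GG$ be a linear, proof-respecting list estimator whose two errors are at most $1/2000$ for all large $n$. Then for each key there are two orderings $L_1, L_2$ of the same arguments such that, for all large $n$,
    \[\EE_{\kappa, \omega, z} \abs{\GG(Y \mid L_1) - \GG(Y \mid L_2)} \ge 1/2000.\]
\end{cor}

\begin{proof}
    Let $L_1$ and $L'$ list $\Pi$ and $\Pi_w$ in sorted order. Let $L_2$ be $L'$ followed by the rest of $\Pi$. Write $v$, $u$ and $v'$ for the estimates of $Y$ given $L_1$, $L'$ and $L_2$. Running $\GG$ on sorted lists defines an ordinary heuristic estimator, so Lemma~\ref{lem:moments} applies to $u$ and $v$. Its hypotheses each involve only one list, and so they follow from the accuracy of $\GG$. Thus $\EE[(Y - v)u] > 1/1000$. Since $L'$ is a prefix of $L_2$, we also have $\EE[(Y - v')u] \le 1/2000$. Subtracting gives $\EE[(v' - v)u] > 1/2000$, and $u \in [0, 1]$.
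\end{proof}

\subsection{Leaving the estimates unconstrained}
\citet[Proposition 3.7]{chlnx24} show that least squares regression is self-accurate when exact second moments are known. Samples are enough if we include the test instance in the regression, as in the forecasters of \citet{vovk01}, \citet{aw01} and \citet{fw02}. The resulting estimates can be negative, as Theorem~\ref{thm:nonneg} leads us to expect.

\begin{prop} \label{prop:ols}
    Let $m$ be polynomial in $n$ and let $\varepsilon = n^{-O(1)}$. There is a heuristic estimator whose two errors, restricted to sets of at most $m$ arguments, are at most $\varepsilon$ on every problem for all large $n$.
\end{prop}

\begin{proof}
    Assume that $\varepsilon \le 1$. Let $(z_0, y_0)$ be the test instance with its unseen label, and take training samples $(z_i, y_i)$ for $1 \le i \le R := \lceil 16m/\varepsilon^2 \rceil$. Let $P_\Pi$ be the orthogonal projection of $\RR^{R + 1}$ onto the span of the vectors $(X_\pi(z_i))_{i = 0}^R$ for $\pi \in \Pi$. We estimate $Y$ by the zeroth coordinate $f_\Pi$ of $P_\Pi(0, y_1, \dots, y_R)$.

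    Compare this with the zeroth coordinate $f^*_\Pi$ of $P_\Pi \mathbf{y}$, where $\mathbf{y} := (y_0, \dots, y_R)$. Fix the key. The $R + 1$ samples are exchangeable, so for $\Pi' \subseteq \Pi$,
    \[\EE[(y_0 - f^*_\Pi) f^*_{\Pi'}] = \frac{1}{R + 1} \EE\big[(\mathbf{y} - P_\Pi \mathbf{y}) \cdot P_{\Pi'} \mathbf{y}\big] = 0.\]
    In the same way, $\EE[(y_0 - f^*_\Pi) X_\pi] = 0$ for $\pi \in \Pi$, and both $f^*_\Pi$ and $y_0 - f^*_\Pi$ have $L^2$ norm at most $1$.

    Now $f^*_\Pi - f_\Pi = (P_\Pi)_{00}\, y_0$. The entry $(P_\Pi)_{00}$ lies in $[0, 1]$, and its mean is at most $m/(R + 1)$ because the trace is at most $m$. So this difference has $L^2$ norm at most $\varepsilon/4$. By Cauchy--Schwarz, replacing $f^*$ by $f$ changes the expectations above by at most $3\varepsilon/4$. Replacing $y_0$ by $Y$ changes them negligibly.
\end{proof}

\subsection{A world without one-way functions}
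\begin{theorem} \label{thm:iff}
    The following are equivalent.
    \begin{enumerate}[label=(\arabic*)]
        \item \label{item:no_owf} One-way functions do not exist.
        \item \label{item:solve} For every estimation problem and every $c > 0$, some probabilistic polynomial-time algorithm computes $Y$ from $z$ alone with probability at least $1 - n^{-c}$ (over the key, the instance and its coins), for infinitely many $n$.
        \item \label{item:exists} Every estimation problem has a linear, proof-respecting heuristic estimator with $\SA_n, \MA_n \le 1/1000$ for infinitely many $n$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Theorem~\ref{thm:main}\ref{item:owf} shows that \ref{item:exists} implies \ref{item:no_owf}.

    To see that \ref{item:no_owf} implies \ref{item:solve}, we use a theorem of \citet{il89}. If one-way functions do not exist, then for every polynomial-time family of functions $f_n$ and every $c$, there is a probabilistic polynomial-time $I$ with the following property. For infinitely many $n$ and for uniform $s$, the pairs $(s, f_n(s))$ and $(I(1^n, f_n(s)), f_n(s))$ are within statistical distance $n^{-c}$. Let $f_n$ map the coins of the key generator and of the sampler to the instance. Given $z$, run $I$ with exponent $c + 1$, and output the label produced by the coins that it returns. This label is correct except with probability $n^{-c - 1} + \nu(n)$.

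    To see that \ref{item:solve} implies \ref{item:exists}, let $\tilde{y}$ be the algorithm's answer for $c = 1$, computed with coins from $\omega$. Given $\Pi$, form the linear program from the proof of Theorem~\ref{thm:lists}. Define $\GG(\cdot \mid \Pi)$ from a feasible point whose target variable is nearest to $\tilde{y}$. This estimator is linear and respects proofs, and $\GG(Y \mid \Pi) \in [0, 1]$. Whenever $\tilde{y} = Y$, we have $\GG(Y \mid \Pi) = Y$ for every $\Pi$. So both errors are at most $\Pr[\tilde{y} \neq Y] \le 1/n$.
\end{proof}

\section{Revisiting desiderata for heuristic estimation} \label{sec:revisiting}
\subsection{Which requirement should go?}
\citet{chlnx24} concluded from their case studies that accuracy is probably the wrong way to formalize the principle of unpredictable errors. Theorem~\ref{thm:main} confirms that, given one-way functions, accuracy cannot simply be added to the earlier desiderata. But Theorem~\ref{thm:lists} suggests a different response, which is to keep accuracy and give up invariance under reordering.

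For a Bayesian, this invariance is free. Anything that she could infer from part of her evidence, she can infer from the whole. For an efficient reasoner, the fact that a particular subset of the lemmas \emph{suffices} for a conclusion can itself be informative, and finding that subset is a search problem. Self-accuracy over sets makes the estimator responsible for this search. That is at odds with the role of a heuristic estimator as a verifier. Self-accuracy over lists asks only that it remember what it used to believe.

\subsection{The subjective properties, revisited}
\citet{chlnx24} also consider a subjective property, \emph{error orthogonality}, which requires $\GG$ to estimate the expression $(Y - \GG(Y \mid \Pi)) \cdot \GG(Y \mid \Pi')$ as zero when $\Pi' \subseteq \Pi$. Our results do not rule this property out. They do limit what it can mean.

Assume a provably injective one-way function, and take any linear, proof-respecting heuristic estimator. By Claim~\ref{claim:forced} and Lemma~\ref{lem:moments}, for large $n$ one of the quantities $(Y - u)u$, $(Y - v)v$ and $(Y - v)u$ has a mean of absolute value above $1/1000$. Error orthogonality requires an estimate of zero for all three. So an estimator with this property believes that its errors are unpredictable, and on our problem that belief is wrong by a constant.

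\section{Future directions} \label{sec:future}
\paragraph{Natural problems.} Our hard problems are built from cryptography. They rule out a general-purpose estimator, but they say nothing about any particular natural problem. In particular, they do not decide the conjectures of \citet{chlnx24} about hafnians. It would be valuable to know whether the same barrier appears for the arguments that arise in explaining neural networks.

\paragraph{Constant error for nonnegative estimators.} Theorem~\ref{thm:nonneg} rules out estimators that reach error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. We do not know whether a nonnegative estimator for sets can reach every fixed constant error in polynomial time.

\paragraph{Lists without labels.} Our list estimator learns from solved examples. For some intended applications, such as estimating the probability of a very rare behavior, informative examples are unavailable. Is there a natural class of problems on which a purely deductive estimator obeys the law of iterated expectations along prefixes?

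\appendix
\section{Details omitted from Section~\ref{sec:proofs}}
\sharing*

\begin{proof}
    We may assume that the output wire of $A$ feeds into no gate. Give each wire $g$ of $A$ an independent uniform key $K_g \in \{0, 1\}^n$, except that the first bit of the output wire's key is $B$. The shares are the keys of the input wires. For each gate we create two ciphertexts:
    \begin{itemize}
        \item If $g = a \vee b$, they are $\Enc(K_a, K_g)$ and $\Enc(K_b, K_g)$.
        \item If $g = a \wedge b$, they are $\Enc(K_a, U_g)$ and $\Enc(K_b, U_g \oplus K_g)$, for a fresh uniform $U_g \in \{0, 1\}^n$.
    \end{itemize}

    The circuit $M$ has a wire $(g, t, \beta)$ for each wire $g$ of $A$, each $t \in [n]$, and each bit $\beta$. For an AND gate $g$, these wires are the outputs of the double-rail version of the circuit that takes $(K_a, K_b)$, decrypts both ciphertexts, and returns the XOR. For an OR gate $g$, we take the double-rail versions of the two circuits that recover $K_g$ from $K_a$ and from $K_b$, and OR their corresponding outputs. The output of $M$ is the wire $(g, 1, 1)$, where $g$ is the output of $A$. Note that $M$ is computed from $A$ and the ciphertexts alone.

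    For part (i), we claim that on input $x(S)$,
    \[(g, t, \beta) \le \one[\text{the $t$-th bit of $K_g$ is } \beta],\]
    with equality for all $t$ and $\beta$ if $g$ evaluates to $1$ on $S$. For input wires this is the definition of $x(S)$. Consider a gate, and assume the claim for its children. A double-rail circuit whose inputs are all correct gives the correct outputs, because decryption never errs. By monotonicity, if its inputs are at most their correct values, then so are its outputs. This proves the inequality. If $g$ evaluates to $1$, then at least one of its double-rail circuits has all inputs correct, which proves equality. Part (i) is the claim for the output wire.

    For part (ii), call a wire of $A$ \emph{false} if it evaluates to $0$ on $S$. We visit the false wires other than the output in topological order, starting from the inputs. On visiting $g$, we replace every ciphertext encrypted under $K_g$ by an encryption of zeros.

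    We claim that when we reach $g$, the adversary's view can be generated using $K_g$ only as an encryption key. If $g$ is an input, this holds because $g \notin S$. If $g$ is an OR gate, both children are false, so both ciphertexts that held $K_g$ have been replaced. If $g$ is an AND gate, at least one child is false. So at most one of the plaintexts $U_g$ and $U_g \oplus K_g$ remains, and it is uniform and independent of $K_g$.

    Each replacement is therefore undetectable, by security against chosen-plaintext attacks, and there are polynomially many replacements. The output wire is false, and its key encrypts nothing. So the same case analysis shows that the final view is independent of the output key, and hence of $B$.
\end{proof}

\section{Details omitted from Section~\ref{sec:nonneg}}
\lpnhidden*

\begin{proof}
    Both statistics are efficiently computable and polynomially bounded. So a computationally indistinguishable change to the experiment changes their expectations negligibly.

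    For the first statistic, note that $\Pi$ does not depend on $w$, and that the sampler uses $w$ only to draw $(x, \chi)$. By the LPN assumption, we may replace the pairs $(x, \chi)$ in the training data and in the test instance by uniform pairs. We may then replace $c_\chi$ in the test instance by a seal of $0$. No predictor depends on $\chi$. So now $(B, v)$ is independent of the test instance's $\xi$, which has mean zero.

    For the second statistic, the reduction chooses $w$ itself. The keys of the arguments outside of $\Pi_w$ are used only for encryption. So in the test instance we may replace their ciphertexts by encryptions of zeros. We may also replace $c_B$ and $c_\chi$ by seals of $0$. Now the test instance does not depend on its LPN noise bit, and the expectation equals
    \[\gamma \, \EE\big[(B - \tfrac{1}{2}) \one_F [u]_\Lambda\big].\]

    Fix $\kappa$, $\omega$, and an $x$ for which $F$ holds. The test instance depends on $B$ only through the numbers $T_{p, a_p}$, or equivalently through their partial sums. By equation~\ref{eq:telescope}, the full sum is $0$. For $j < q$, the $j$-th partial sum is $\rho_j + B s_j$, where $s_j$ is a fixed integer with
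    \[\abs{s_j} \le \Big(\sum_{i = 0}^n \abs{w_i}\Big)^2 \le 4n^2.\]
    The masks $\rho_j$ are independent and uniform on $N$ consecutive integers. So the distributions of the test instance given $B = 0$ and given $B = 1$ are within statistical distance $q \cdot 4n^2/N = O(n^{-4})$. The expectation is therefore $O(\Lambda n^{-4})$.
\end{proof}

\end{document}
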